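# ROBUST CLASSIFICATION OF TWO GAUSSIANS UNDER NOISE-AGNOSTIC ATTACKS IS PSPACE-COMPLETE

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized likelihood ratio test (GLRT) has been proposed as a defense for models whose minimax classifier is unknown. We ask whether any tractable defense can compete with the minimax classifier on such models. We consider two explicitly given Gaussian classes in dimension $d$, and an $\ell_\infty$ bounded adversary who knows the class but not the noise. A linear detector is minimax when the covariances are equal, and nearly so when their relative mismatch is $o(d^{-1/2})$. We prove that the exponent $1/2$ is a sharp computational threshold. For every $\alpha<1/2$ there is $c>0$ such that, at mismatch at most $d^{-\alpha}$, it is PSPACE-complete to decide whether the minimax error is at most $\exp(-d^c)$ or at least $1/2-d^{-c}$. Consequently, unless the polynomial hierarchy collapses, every polynomial-time defense and every family of polynomial-size circuits has error above $0.49$ on some instances whose minimax error is at most $\exp(-d^c)$.

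## 1. Introduction

Small, carefully chosen perturbations can defeat an accurate classifier [1]. To study this phenomenon apart from the difficulties of learning, Puranik, Madhow and Pedarsani [2, 3] assume that the class distributions are known and treat the perturbation as a nuisance parameter. They propose the GLRT as a general defense, since minimax rules are hard to find. For two classes in white Gaussian noise, they show that it approaches minimax performance at high SNR. Their proposal raises a basic question: is there a general, tractable defense that remains competitive on models where the minimax rule is unknown?

In this paper, we show that there is none, unless the polynomial hierarchy collapses. We keep two Gaussian classes, symmetric means, equal priors and an $\ell_\infty$ attack. The perturbation is a nuisance parameter, so it does not depend on the noise. We allow colored noise whose covariance depends very slightly on the class. It then becomes PSPACE-complete to tell almost perfect classification from almost random guessing. This holds at any relative mismatch polynomially larger than $d^{-1/2}$, while well below $d^{-1/2}$ a linear detector is nearly minimax. The result concerns worst-case instances. Their description consists only of a mean vector and two covariance matrices.

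**Related Work:** For Gaussian classes with a common covariance, the minimax rule is linear and is found by convex optimization [4, 5]. Class imbalance and three classes are studied in [6]. Juditsky and Nemirovski [7] extend the convex approach to broader families, including quadratic detectors for Gaussians, and note that its general near-optimality guarantee is lost.

Computational obstacles to robustness are known for classification tasks built from cryptographic primitives or average-case hard functions [8, 9]. Robust training of a prescribed ReLU network is $\Sigma_2^p$-complete [10]. In these works the adversary sees the sample. Our result concerns the noise-agnostic adversary of [3], Gaussian data and unrestricted classifiers. Its closest analogue in complexity theory is the Close Images problem for quantum circuits [11], which is PSPACE-complete by [12].

The proof uses interactive proofs [13, 14], the description of game strategies by flows [15], Gaussian moment matching (see, e.g., [16]), and the hiding of bits by random shares (as in [17]). The upper bound uses multiplicative weights [18], as does [12]. A similar iteration is used to find least favorable priors in [19]. The new steps are Lemmas 2 and 3, which make a Gaussian testing problem verify an interactive proof.

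## 2. GLRT and minimax defenses

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_{\rm op}$ for the operator norm, and $Q$ for the Gaussian tail function. We set $\operatorname{sign}(0)=1$.

**Gaussian hypothesis testing:** The observation $X\in\mathbb R^d$ follows one of two equally likely hypotheses,

$$
\mathcal H_k:\quad X=(-1)^k\mu+e+N,\qquad N\sim\mathcal N(0,\Sigma_k),\qquad \|e\|_\infty\le\epsilon, \tag{1}
$$

for $k=0,1$. The parameters are rational and the covariances are positive definite. The *mismatch*

$$
\eta=\|\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}-I\|_{\rm op}
$$

is invariant under invertible linear changes of coordinates. The GLRT chooses the hypothesis with the smaller cost

$$
C_k=\min_{\|e\|_\infty\le\epsilon}\|\Sigma_k^{-1/2}(X-(-1)^k\mu-e)\|^2+\ln\det\Sigma_k .
$$

It requires only two convex quadratic programs.

**Minimax formulation:** The worst-case error of a possibly randomized classifier $f$, and the minimax error, are

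$$
R(f)=\frac12\sum_{k=0}^1\ \sup_{\|e\|_\infty\le\epsilon}\Pr\big(f(X)\ne k\mid\mathcal H_k,e\big),\qquad R^*=\inf_fR(f).
$$

This is the noise-agnostic formulation of [3]. The noise-aware formulation, used for the minimax benchmark in [2, 4], lets $e$ depend on $N$.

The two formulations have the same value when $\Sigma_1=\Sigma_0$. In that case, let $e^*$ minimize $\|\Sigma_0^{-1/2}(\mu-e)\|$ over $\|e\|_\infty\le\epsilon$. The detector $f_{\rm lin}$ that chooses $\mathcal H_0$ when $(\mu-e^*)^T\Sigma_0^{-1}X\ge0$ is minimax, and $R^*=Q(\|\Sigma_0^{-1/2}(\mu-e^*)\|)$ [4, 5].

## 3. Binary Gaussian Hypothesis Testing with Unequal Covariances

**Theorem 1.** *Consider model (1) with a noise-agnostic adversary.*

*(a) If $\eta\le1/2$, then $R(f_{\rm lin})\le R^*+\eta\sqrt d$.*

*(b) For every $0<\alpha<1/2$ there is $c>0$ such that the following promise problem is PSPACE-complete. Given an instance of sufficiently large dimension $d$, with $\epsilon=1$ and $\eta\le d^{-\alpha}$, decide whether*

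$$
R^*\ge\tfrac12-d^{-c}\qquad\text{or}\qquad R^*\le\exp(-d^c).
$$

*Hardness holds even when $\|\mu\|$, $\|\Sigma_k\|_{\rm op}$ and $\|\Sigma_k^{-1}\|_{\rm op}$ are at most $d^2$.*

Part (a) is elementary. Since $x-1-\ln x\le(x-1)^2$ for $x\ge1/2$, the KL divergence of $\mathcal N(0,\Sigma_1)$ from $\mathcal N(0,\Sigma_0)$ is at most $d\eta^2/2$. By Pinsker's inequality, replacing $\Sigma_1$ by $\Sigma_0$ changes every $R(f)$ by at most $\eta\sqrt d/2$. This gives (a).

For (b), we first encode an interactive proof in a Gaussian problem with nonconvex sets of signal templates. We then force an $\ell_\infty$ bounded adversary to behave as if it were choosing from these sets. Finally, we amplify the gap and give a polynomial-space algorithm.

### 3.1. Preliminaries

We use the following form of IP = PSPACE [13, 14]. A quantified Boolean formula defines a game with polynomially many moves $a_1,\dots,a_r\in\{\pm1\}$. Odd moves are independent fair coins. Even moves are chosen by a prover who sees the past. A polynomial-time predicate accepts or rejects the complete play. If the formula is true, some deterministic prover is accepted with probability one. If it is false, every prover is accepted with probability at most $1/2$. By padding, we take $r$ to exceed both the length of the formula and any required constant.

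A *node* is a string $\sigma=(a_1,\dots,a_j)$ with $0\le j\le r$. It is *admissible* unless it is a rejected complete play.

Fix an integer $\kappa\ge4$ with $\kappa-1\ge\alpha(2\kappa+4)$. Let $P$ be the least power of two above $r^{C'}$, and put

$$
V=P^\kappa,\qquad \ell=\log_2V,\qquad \tau=\frac1{20r\ell}.
$$

We write $\tilde O(x)$ for a quantity bounded by $(r\ell)^Cx$, where the constant $C$ does not depend on $C'$. We choose the constant $C'$ last, so that all the $\tilde O(1)$ factors below are at most $P^{1/10}$. A quantity is *negligible* if it decays faster than every power of $1/V$. An example is the probability that one of $\tilde O(1)$ standard Gaussians exceeds $\ell$ in magnitude.

Let $\mathsf h^2=\int(\sqrt p-\sqrt q)^2$ be the squared Hellinger distance, applied to random vectors through their laws. The distance $\mathsf h$ is a metric, with $\mathrm{TV}\le\mathsf h$ and $\mathsf h^2\le\min(2\,\mathrm{TV},\mathrm{KL})$. Its square is jointly convex and subadditive over products. If two joint laws share a marginal, their $\mathsf h^2$ is the average of the conditional values. We also need a standard moment-matching bound.

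**Lemma 1.** *Let $A,A'$ be random vectors of norm at most one, with $\mathbb EA=0$. Let $\xi$ be an independent standard Gaussian vector. Then*

$$
\mathsf h^2(A+\xi,A'+\xi)\le2\sum_{j\ge1}\frac{\|\mathbb EA^{\otimes j}-\mathbb EA'^{\otimes j}\|^2}{j!}.
$$

*Proof.* Let $p,p'$ be the two densities relative to the standard Gaussian measure $\phi$. Jensen's inequality gives $p(x)=\mathbb E\exp(\langle A,x\rangle-\|A\|^2/2)\ge\exp(-1/2)$. Hence

$$
\mathsf h^2\le\int\frac{(p-p')^2}{p}\,d\phi\le2\int(p-p')^2\,d\phi .
$$

For independent copies of $A$ and $A'$,

$$
\int pp'\,d\phi=\mathbb E\exp\langle A,A'\rangle=\sum_{j\ge0}\frac{\langle\mathbb EA^{\otimes j},\mathbb EA'^{\otimes j}\rangle}{j!}.
$$

The same expansion for $p^2$ and $p'^2$ gives the claim. ∎

### 3.2. A template problem that verifies the game

A template is a vector $\theta=(u,z,q,\gamma)$, with $u,z\in\mathbb R^r$ and $q,\gamma\in\mathbb R^{2r}$. The last two blocks are indexed by $(i,b)$, where $1\le i\le r$ and $b\in\{0,1\}$. Under $\mathcal H_k$ we observe $Y=(Y^u,Y^z,Y^q,Y^\gamma)=\theta+N^k$, where

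$$
N^k=(\tau\xi_1,\ k\xi_1+V\xi_2,\ P\xi_3,\ PV\xi_4) \tag{2}
$$

and $\xi_1,\dots,\xi_4$ are independent standard Gaussian vectors. Thus the first two noise blocks are weakly correlated under $\mathcal H_1$ and independent under $\mathcal H_0$.

To a node $\sigma=(a_1,\dots,a_j)$, assign the vector $g(\sigma)$ with entries

$$
g_{i0}=\mathbf 1\{j=i-1\}-\mathbf 1\{j=i\},\qquad g_{i1}=a_i\mathbf 1\{j=i,\ i\text{ odd}\}.
$$

The first entry tests that probability is conserved from a node to its children. The second tests that the coins are fair.

Let $L$ be the least power of two above $4\ell/\tau$. A *grid template* has all its entries in $V^{-4}\mathbb Z\cap[-L,L)$. Define two sets:

- $\Theta_0$ consists of the grid templates with $\gamma_{ib}=z_iq_{ib}/\tau$ for all $i,b$.
- $\Theta_1$ consists of the grid templates with $z=0$ for which some admissible node $\sigma=(a_1,\dots,a_j)$ satisfies $\gamma=g(\sigma)$ and $a_iu_i\ge1/2$ for all $i\le j$.

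**Lemma 2.** *(i) If the formula is true, there are random templates $\theta^k\in\Theta_k$, independent of the noise, with*

$$
\mathsf h^2(\theta^0+N^0,\theta^1+N^1)=\tilde O(P^{-4}V^{-2}).
$$

*(ii) If the formula is false, there are functions $F_{ib}$ with $|F_{ib}|\le4r$ for which the statistic*

$$
\Phi(Y)=1+4\sum_{i,b}F_{ib}(\operatorname{sign}Y^u_{<i})\big(Y^\gamma_{ib}-Y^z_iY^q_{ib}/\tau\big) \tag{3}
$$

*has the following properties. Its mean $\bar\Phi(\theta)=\mathbb E\Phi(\theta+N^k)$ does not depend on $k$, and $(-1)^k\bar\Phi\ge1$ on $\Theta_k$. On any ball of radius $\tilde O(1)$ about the origin, $\bar\Phi$ has supremum norm and Lipschitz constant $\tilde O(1)$.*

*Proof of (i).* Draw a play $a$ of the winning prover. Independently, draw $j$ uniformly from $\{0,\dots,r\}$ and $t$ uniformly from $[-1,1]^r$. Put $\bar a_i=\mathbb E[a_i\mid a_{<i}]$ and

$$
p=(a_1,\dots,a_j,t_{j+1},\dots,t_r),\qquad g=g(a_1,\dots,a_j),
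$$

$$
q_{i0}=-(t_i+\bar a_i)\mathbf 1\{j=i-1\},\qquad q_{i1}=\mathbf 1\{j=i-1,\ i\text{ odd}\}.
$$

For every smooth function $f$,

$$
\mathbb E[f(p)g_{ib}]=\mathbb E[\partial_if(p)\,q_{ib}]. \tag{4}
$$

To see this, fix $a_{<i}$ and $t_{>i}$, and regard $f$ as a function of coordinate $i$. Apart from a common factor $1/(r+1)$, the case $b=0$ is the integration by parts formula

$$
\frac12\int_{-1}^1f(t)\,dt-\frac{1+\bar a_i}2f(1)-\frac{1-\bar a_i}2f(-1)=-\frac12\int_{-1}^1(t+\bar a_i)f'(t)\,dt .
$$

For $b=1$ and odd $i$, fairness of the coin reduces (4) to $(f(1)-f(-1))/2=\frac12\int_{-1}^1f'$. For $b=1$ and even $i$, both sides vanish.

Let $\zeta$ be an independent standard Gaussian vector, and set $\gamma_{ib}=\zeta_iq_{ib}/\tau$. Ignoring the grid for now, take

$$
\theta^0=(p+\tau\zeta,\ \zeta,\ q,\ \gamma),\qquad \theta^1=(p+\tau\zeta,\ 0,\ q,\ g).
$$

Put $U=p+\tau\zeta+\tau\xi_1$. Exchanging $\zeta$ and $\xi_1$ under $\mathcal H_1$ shows that the two observations have the laws of

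$$
(U,\ \zeta+V\xi_2,\ q+P\xi_3,\ \gamma+PV\xi_4)\quad\text{and}\quad(U,\ \zeta+V\xi_2,\ q+P\xi_3,\ g+PV\xi_4). \tag{5}
$$

For smooth compactly supported $f$, Gaussian integration by parts in $\zeta_i$, followed by (4), gives

$$
\mathbb E[f(U)\gamma_{ib}]=\mathbb E[\partial_if(U)\,q_{ib}]=\mathbb E[f(U)g_{ib}].
$$

Therefore

$$
\mathbb E[\gamma-g\mid U]=0. \tag{6}
$$

Let $\mathcal G=\{\|\zeta\|_\infty\le\ell\}$, and define

$$
A=\mathbf 1_{\mathcal G}\Big(\frac\zeta V,\frac qP,\frac\gamma{PV}\Big),\qquad A'=\mathbf 1_{\mathcal G}\Big(\frac\zeta V,\frac qP,\frac g{PV}\Big).
$$

After rescaling, and outside an event of negligible probability, the vectors in (5) are $(U,A+\xi)$ and $(U,A'+\xi)$, with $\xi=(\xi_2,\xi_3,\xi_4)$.

Condition on $U$, subtract $\mathbb E[A\mid U]$ from both $A$ and $A'$, and apply Lemma 1. By (6), the expectation of the first term of the series is at most $\mathbb E[\|\gamma-g\|^2\mathbf 1_{\mathcal G^c}]$, which is negligible. The shifted vectors have norm at most some $\beta=\tilde O(1/P)$, and $\|A-A'\|=\tilde O(1/(PV))$. Since

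$$
\|A^{\otimes j}-A'^{\otimes j}\|\le j\beta^{j-1}\|A-A'\|,
$$

the remaining terms sum to $\tilde O(P^{-4}V^{-2})$. Averaging over $U$ proves the bound for the unrounded templates.

On $\mathcal G$, round the first three blocks of each template to the nearest multiples of $V^{-2}$, and recompute the last block of $\theta^0$ as $z_iq_{ib}/\tau$. The resulting templates belong to $\Theta_0$ and $\Theta_1$. Here we use that $1/\tau$ is an integer, that $\tau\ell\le1/20$, and that the winning prover visits only admissible nodes. Outside $\mathcal G$, use fixed members of the two sets.

Rounding moves each template by $\tilde O(V^{-2})$. The noise covariances have least eigenvalue at least $\tau^2/2$, so the KL bound shows that these changes cost $\tilde O(V^{-4})$ in $\mathsf h^2$. The triangle inequality completes the proof. ∎

*Proof of (ii).* Let $v(\sigma)$ be the optimal acceptance probability from node $\sigma$, and put

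$$
F(\sigma)=2(r+1)(v(\sigma)-1)+r-|\sigma|.
$$

For a node $\sigma'$ of length $i-1$, define

$$
F_{i0}(\sigma')=F(\sigma'),\qquad F_{i1}(\sigma')=-(r+1)\big(v(\sigma',1)-v(\sigma',-1)\big).
$$

These functions are bounded by $4r$. We claim that every admissible node $\sigma$, of length $j$, satisfies

$$
\sum_{i,b}F_{ib}(\sigma_{<i})\,g_{ib}(\sigma)\le-1. \tag{7}
$$

The sum has at most three nonzero terms, all with $i\le j+1$. If $j=0$, it equals $F(\emptyset)$, which is at most $-1$ because $v(\emptyset)\le1/2$. Otherwise, let $\sigma'$ be the parent of $\sigma$. Since $F$ vanishes on accepted complete plays, the sum equals

$$
2(r+1)(v(\sigma)-v(\sigma'))-1+a_jF_{j1}(\sigma')\mathbf 1\{j\text{ odd}\}.
$$

For odd $j$, the value $v(\sigma')$ is the average over the two children, and this expression is $-1$. For even $j$, it is their maximum, and the expression is at most $-1$. This proves (7).

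Under either noise law, $Y^u_{<i}$, $Y^z_i$, $Y^q_{ib}$ and $Y^\gamma_{ib}$ are independent for fixed $\theta$. Hence

$$
\bar\Phi(\theta)=1+4\sum_{i,b}\mathbb EF_{ib}\big(\operatorname{sign}(u+\tau\xi_1)_{<i}\big)\,(\gamma_{ib}-z_iq_{ib}/\tau).
$$

Each expectation is bounded by $4r$ and is $(4r/\tau)$-Lipschitz in $u$. This gives the stated regularity.

On $\Theta_0$ we have $\bar\Phi=1$. On $\Theta_1$, Chebyshev's inequality shows that the first $j$ signs spell $\sigma$, except with probability at most $4r\tau^2$. By (7),

$$
\bar\Phi\le1+4\big(-1+3\cdot8r\cdot4r\tau^2\big)\le-1. \qquad ∎
$$

### 3.3. From templates to $\ell_\infty$ attacks

A variable in $[-1,1]$ can supply one unit of variance only by taking the values $\pm1$. We use this fact to make the adversary choose bits. Each logical bit is the product of three such bits, so its value is hidden from their first two moments.

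**Encoding the sets:** Membership in $\Theta_s$, for $s=0,1$, has a witness that is checked by a circuit of size $\tilde O(1)$. Introduce $\pm1$ variables for the binary digits of the template, the witness and the circuit wires. The usual conversion gives a CNF formula $\mathcal F_s$, with three distinct variables per clause, such that

$$
\Theta_s=\{B_sy+b_s:\ y\in\{\pm1\}^m\text{ satisfies }\mathcal F_s\}.
$$

We pad both formulas to the same number $m=\tilde O(1)$ of variables. The affine map evaluates the binary expansions. In particular, each row of $B_s$ has its own leading digit, with coefficient $L/2$.

The perturbation $e$ has two *sides*, $s=0,1$. Side $s$ contains a vector $x^s\in[-1,1]^m$ and a vector $w^s\in[-1,1]^{3m}$, divided into triples $w_i^s$. Omitting the superscript, we define two kinds of affine *checks* $\chi(x,w)$ on each side:

- For each $i\le m$, each pattern $\pi\in\{\pm1\}^3$ and each sign, there is a *copy check*
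$$
\pm(x_i-\pi_1\pi_2\pi_3)+3-\langle\pi,w_i\rangle .
$$
- For each clause of $\mathcal F_s$, on variables $i_1,i_2,i_3$, and each $\pi\in\{\pm1\}^9$ whose three triple products falsify it, there is a *clause check*
$$
7-\langle\pi,(w_{i_1},w_{i_2},w_{i_3})\rangle .
$$

Suppose that $x$ satisfies $\mathcal F_s$ and that each $w_i\in\{\pm1\}^3$ has product $x_i$. Then all checks lie in $[0,16]$, since any disagreement with $\pi$ lowers the inner product by at least two.

The perturbation also contains a slack coordinate $\lambda_\chi\in[-1,1]$ for each check.

**The observation:** Under $\mathcal H_k$, call side $k$ *active* and side $1-k$ *idle*. We observe

$$
Y=B_0x^0+B_1x^1+b_k+N^k,
$$

$$
W^s=w^s+\begin{cases}\mathcal N(0,VI),&s\text{ active},\\ \mathcal N(0,(V+1)I),&s\text{ idle},\end{cases}
$$

$$
T_\chi=\nu_\chi+\begin{cases}8(\lambda_\chi-1)+\chi(x,w),&\chi\text{ on the active side},\\ 8(\lambda_\chi+1)+\chi(x,w)-\chi(0,0),&\chi\text{ on the idle side},\end{cases}
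$$

where $\nu\sim\mathcal N(0,V^{-2}I)$. We also observe each coordinate of $x^0$ and $x^1$, except the leading digits in $x^0$, in $\mathcal N(0,V^4)$ noise. All these noise terms are independent.

The measurements have the form $Me+m_k+\mathcal N(0,D_k)$, where $M$ does not depend on $k$. The matrix $M$ is invertible. From $Me$, one reads off $w$ and the directly measured coordinates of $x$, then solves for the leading digits, and then for the slacks. This also shows that $M$ and $M^{-1}$ have norm $\tilde O(1)$.

Subtracting $(m_0+m_1)/2$ and applying $M^{-1}$ gives exactly model (1), with

$$
\epsilon=1,\qquad \mu=M^{-1}(m_0-m_1)/2,\qquad \Sigma_k=M^{-1}D_kM^{-T}.
$$

We call this instance a *block*. Its dimension is $\tilde O(1)$, and its mismatch is at most $2/V$. Indeed, after normalization by $D_0$, the nonzero diagonal blocks of $D_1-D_0$ are scalars of magnitude at most $1/V$, coming from $W$, and the following matrices, coming from (2):

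$$
\begin{pmatrix}0&1/V\\1/V&1/V^2\end{pmatrix}.
$$

**Lemma 3.** *(i) If the formula is true, there are random attacks, independent of the noise, for which the laws of a block under the two hypotheses have $\mathsf h^2=\tilde O(P^{-4}V^{-2})$.*

*(ii) If the formula is false, there is a statistic $\Psi$, bounded by $\tilde O(PV)$, such that $(-1)^k\,\mathbb E[\Psi\mid\mathcal H_k,e]\ge1/2$ for both $k$ and all $\|e\|_\infty\le1$.*

*Proof of (i).* Under $\mathcal H_k$, draw $\theta^k$ from Lemma 2 and choose a satisfying assignment $y$ that represents it. On the active side, set $x=y$. Draw the triples $w_i$ independently and uniformly among the sign patterns with product $y_i$, and set $\lambda_\chi=1-\chi(x,w)/8$. On the idle side, set $x=0$, $w=0$ and $\lambda_\chi=-1$. This attack is feasible, and it gives $Y=\theta^k+N^k$ and $T=\nu$.

Replacing the direct measurements of $x$ by pure noise costs $\tilde O(V^{-4})$ in $\mathsf h^2$, by the KL bound.

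Given $y$, the coordinates of the active $w$ are pairwise independent fair signs. They therefore have the first two moments of a standard Gaussian vector $\zeta$. Apply Lemma 1 to

$$
A=w/\sqrt V,\qquad A'=\zeta\,\mathbf 1\{\|\zeta\|_\infty\le\ell\}/\sqrt V .
$$

The first term of the series vanishes and the second is negligible. The rest sum to $\tilde O(V^{-3})$. Thus, for every $y$, the active $W$ is within $\tilde O(V^{-3})$ of $\mathcal N(0,(V+1)I)$ in $\mathsf h^2$.

Under each hypothesis, the measurements are therefore within $\tilde O(V^{-3})$ in $\mathsf h^2$ of $\theta^k+N^k$ together with independent noise whose law does not depend on $k$. Since $V\ge P^4$, Lemma 2(i) and the triangle inequality give the claim. ∎

*Proof of (ii).* We use $T$ to estimate the departure from a valid template, subtract this estimate from $Y$, and add penalties that cover the estimation error.

On side $s$, let $T_i^{s,\pm}$ be the minimum of $T_\chi$ over the copy checks with index $i$ and the indicated sign. Let $T^{s,0}$ be the minimum of zero and all clause measurements. Put

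$$
S^s=T^{s,0}+\sum_i\big(T_i^{s,+}+T_i^{s,-}\big).
$$

Let $\hat\Delta_i^s$ be $T_i^{s,+}$ clipped to $[-2,2]$. For constants $K,K'$ chosen below, define

$$
\hat Y=Y-B_0\hat\Delta^0-B_1\hat\Delta^1,\qquad \Psi_0=\Phi(\hat Y)+K(S^1-S^0)+K'\big(\|W^1\|^2-\|W^0\|^2\big).
$$

Fix $k$ and an arbitrary feasible $e$. Let $\hat w=\operatorname{sign}w^k$, and let $y_i$ be the product of the triple $\hat w_i$. Let $J=1$ if $y$ violates $\mathcal F_k$, and $J=0$ otherwise. Set

$$
\Delta^k=x^k-y,\qquad \Delta^{1-k}=x^{1-k},
$$

$$
\Gamma_0=\|w^k-\hat w\|_1+\|w^{1-k}\|_1,\qquad \Gamma=\Gamma_0+\|\nu\|_\infty .
$$

*The check term.* On the active side, use $\lambda_\chi\le1$ and the pattern $\pi=\hat w_i$. On the idle side, use $\lambda_\chi\ge-1$ for every pattern. This gives

$$
T_i^{k,\pm}\le\pm\Delta_i^k+\Gamma,\qquad T_i^{1-k,\pm}\ge\pm\Delta_i^{1-k}-\Gamma .
$$

On the active side, it follows that

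$$
|T_i^+-\Delta_i|\le(\Delta_i+\Gamma-T_i^+)+\Gamma\le3\Gamma-(T_i^++T_i^-).
$$

On the idle side, in the same way, $|T_i^+-\Delta_i|\le3\Gamma+(T_i^++T_i^-)$.

A violated clause has an active measurement at most $-2+\Gamma$, and every idle clause measurement is at least $-\Gamma$. Hence $-T^{k,0}\ge J-\Gamma$ and $T^{1-k,0}\ge-\Gamma$. Clipping cannot increase the estimation error, since $|\Delta_i^s|\le2$. Summing over both sides and using $6m+2\le8m$, we obtain

$$
(-1)^k(S^1-S^0)\ge J+\|\hat\Delta-\Delta\|_1-8m\Gamma. \tag{8}
$$

*The template term.* We have

$$
\hat Y=(B_ky+b_k)+\sum_sB_s(\Delta^s-\hat\Delta^s)+N^k .
$$

Given $\nu$, the terms before $N^k$ are deterministic and have norm $\tilde O(1)$. If $J=0$, the first of them belongs to $\Theta_k$. Use the Lipschitz bound of Lemma 2(ii) when $J=0$, and its supremum bound when $J=1$. This yields a constant $K=\tilde O(1)$, independent of $k$ and $e$, such that

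$$
(-1)^k\,\mathbb E[\Phi(\hat Y)\mid\nu]\ge1-K\big(J+\|\hat\Delta-\Delta\|_1\big). \tag{9}
$$

*The energy term.* Since $1-w^2\ge(1-|w|)^2$ on $[-1,1]$, the Cauchy–Schwarz inequality gives

$$
(-1)^k\,\mathbb E\big(\|W^1\|^2-\|W^0\|^2\big)=\big(3m-\|w^k\|^2\big)+\|w^{1-k}\|^2\ge\frac{\Gamma_0^2}{6m}. \tag{10}
$$

Take $K'=6m(8mK)^2$. Combining (8)–(10),

$$
(-1)^k\,\mathbb E\Psi_0\ge1-8mK\Gamma_0+(8mK\Gamma_0)^2-8mK\,\mathbb E\|\nu\|_\infty\ge\frac34-\tilde O(1/V).
$$

Finally, (2), (3) and the definitions of $W$ and $T$ give $\mathbb E\Psi_0^2=\tilde O(P^2V^2)$, uniformly in $e$. They also give a uniform bound $|\Psi_0|\le B=\tilde O(PV)$ whenever all the underlying standard Gaussians have magnitude at most $\ell$. Let $\Psi$ be $\Psi_0$ clipped to $[-B,B]$. By Cauchy–Schwarz, clipping changes the mean by a negligible amount. ∎

### 3.4. Proof of hardness

Concatenate $n=P^3V^2$ blocks with independent noise. A product of cubes is a cube, so this is again an instance of (1). It is computable in polynomial time, and

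$$
P^3V^2\le d\le P^4V^2=P^{2\kappa+4}.
$$

Its mismatch is at most $2P^{-\kappa}\le d^{-\alpha}$, by the choice of $\kappa$. Moreover, $\|\mu\|=\tilde O(\sqrt n)$, $\|\Sigma_k\|_{\rm op}=\tilde O(V^4)$ and $\|\Sigma_k^{-1}\|_{\rm op}=\tilde O(V^2)$. All three are at most $d^2$.

If the formula is true, attack the blocks independently as in Lemma 3(i). The two resulting laws have $\mathsf h^2=\tilde O(nP^{-4}V^{-2})=\tilde O(1/P)$. Worst-case error is at least average error, so

$$
R^*\ge\frac{1-\mathrm{TV}}2\ge\frac12-P^{-1/3}.
$$

If the formula is false, choose $\mathcal H_0$ when the sum of $\Psi$ over the blocks is positive. For every fixed attack, the summands are independent. Lemma 3(ii) and Hoeffding's inequality give

$$
R^*\le\exp\Big(-\frac n{8B^2}\Big)\le\exp(-P^{1/3}).
$$

With $c=1/(6\kappa+12)$ we have $d^c\le P^{1/3}$. This proves the hardness assertion of Theorem 1(b).

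### 3.5. A nearly minimax defense in polynomial space

Fix a small $\delta>0$ that is a power of $1/2$. For any input instance, the covariance eigenvalues lie between $2^{-\rm poly}$ and $2^{\rm poly}$. We may therefore restrict attacks to an exponentially fine grid, and replace each Gaussian density by one that is constant on the cells of an exponentially fine, bounded grid. This can be done with total variation error at most $\delta$, using dyadic cell probabilities of polynomial length that are computable in polynomial space. The resulting finite game has value $R_\delta$, with $|R_\delta-R^*|\le\delta$.

Let $\mathcal A$ be its set of attack pairs $a=(e_0,e_1)$, so that $\ln|\mathcal A|$ is polynomial. Start with weights $\omega_1(a)=1$. In round $t$, let $f_t$ be the likelihood ratio test between the two mixtures defined by the weights. Let $L_t(a)$ be its error against $a$, and set

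$$
\omega_{t+1}(a)=\omega_t(a)\big(1+\delta L_t(a)\big).
$$

The weighted average $\rho_t$ of $L_t$ is a Bayes error, so $\rho_t\le R_\delta$. After $H$ rounds, comparing one weight with the total weight gives

$$
\delta(1-\delta)\sum_{t\le H}L_t(a)\le\ln\omega_{H+1}(a)\le\ln|\mathcal A|+\delta\sum_{t\le H}\rho_t .
$$

Take $H=\lceil\delta^{-2}\ln|\mathcal A|\rceil$, and let $\bar\rho$ be the average of the $\rho_t$. A uniformly chosen $f_t$ then has error at most $\bar\rho+2\delta$ against every $a$. Hence $\bar\rho\le R_\delta\le\bar\rho+2\delta$.

Each loss is half a sum of cell probabilities, so it has polynomial length. Each weight is a product of at most $H$ numbers of polynomial length. Weights, decisions and losses can be recomputed on demand by a recursion of depth $O(H)$, with polynomial space at each level. Thus $R^*$ can be approximated within $3\delta$ in polynomial space. Taking $\delta=1/64$ completes the proof of Theorem 1. ∎

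## 4. An Example and Consequences for Defenses

The GLRT itself can fail in high dimension for an elementary reason. Take $\Sigma_0=\Sigma_1=I$, $\epsilon=1$ and $\mu=(1+d^{1/4},\frac12,\dots,\frac12)$, so that $R^*=Q(d^{1/4})$. Each weak coordinate contributes to $C_1-C_0$ an odd function of $X_i$. This function is nonnegative for $X_i>0$ and positive for $X_i>1/2$.

Under $\mathcal H_0$ and the attack $e=(-1,\dots,-1)$, these coordinates have mean $-1/2$, so their contributions have negative mean. In probability, they sum to $-\Theta(d)$, while the first coordinate contributes $O(\sqrt d)$. By symmetry, the GLRT's worst-case error tends to one.

In this example, a linear detector repairs the failure. Theorem 1 shows that no efficient repair works in general, unless the polynomial hierarchy collapses.

Fix $\alpha$ and $c$ as in Theorem 1(b). Call an instance *separable* if $\eta\le d^{-\alpha}$ and $R^*\le\exp(-d^c)$. A defense *succeeds* if its worst-case error $R$ is at most $0.49$ on every separable instance of sufficiently large dimension. Defenses read the observation to polynomially many bits. They may also query a fixed language $\mathcal O$.

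**Corollary 1.** *(a) If a randomized polynomial-time algorithm, given the model and the observation, succeeds, then $\mathrm{PSPACE}\subseteq\mathrm{MA}^{\mathcal O}$.*

*(b) If a family of polynomial-size circuits, one for each model, succeeds, then $\mathrm{PSPACE}\subseteq(\Sigma_2^p)^{\mathcal O}$.*

*In either case, if $\mathcal O$ belongs to the polynomial hierarchy, that hierarchy collapses and equals PSPACE.*

*Proof.* Apply the reduction to a quantified Boolean formula. If the formula is false, the instance is separable, and the successful classifier has error at most $0.49$ against all attacks. If it is true, every classifier has error at least $0.497$ against some attack pair. This pair can be taken to have polynomial length, by the discretization in Section 3.5.

Given a classifier, these two cases are distinguished by a Merlin–Arthur protocol. Merlin sends an attack pair, and Arthur estimates its error by sampling. This proves (a).

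For (b), use the inclusion $\mathrm{MA}\subseteq\Pi_2^p$ [20], which holds for promise problems and relative to any oracle. It gives a $(\Sigma_2^p)^{\mathcal O}$ predicate that accepts circuits with worst-case error at most $0.49$, and rejects circuits that have such an attack with error at least $0.497$. The formula is false exactly when some circuit of the allowed size satisfies this predicate. The two existential quantifiers merge, and PSPACE is closed under complement. ∎

Part (a) covers the GLRT and all its polynomial-time modifications, even with access to an NP oracle. Part (b) covers polynomial-size neural networks evaluated at polynomial precision, however long they are trained. NP-hardness of recognizing a large $R^*$ would not give these conclusions by this argument, since NP is already contained in MA.

## 5. Conclusion

For two Gaussian classes under noise-agnostic $\ell_\infty$ attacks, the worst-case complexity of minimax defense changes abruptly at covariance mismatch $d^{-1/2}$. Well below this scale, a linear detector is nearly optimal. Polynomially above it, even a coarse approximation of the minimax error is PSPACE-complete. Unless the polynomial hierarchy collapses, guarantees for the GLRT or any efficient replacement must therefore use structure beyond Gaussianity and convexity of the attack set.

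Our instances use strongly colored noise, and our proof needs the attack to be independent of that noise. It would be interesting to know whether PSPACE-hardness persists for covariances with bounded condition number, or for two classes and a noise-aware adversary.
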